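# Counting the Studies inside One Experiment: Exact Limits for Mediation Analysis with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediation effect can be estimated under unobserved confounding by regressing subgroup treatment effects on the outcome on subgroup treatment effects on the mediator. The theory treats subgroups as independent studies, although they are often cut from a single experiment. We ask how many independent studies such an experiment is worth. Let $\gamma(x)$ be the conditional treatment effect on the mediator, and let the direct effect be an arbitrary stationary random function of the covariates. The answer is exactly $\|\gamma\|_B^2/\mathrm{Var}\,\gamma(X)$, where $\|\gamma\|_B$ is the total Fourier mass of $\gamma$. The mediation slope is consistently estimable if and only if this mass is infinite, and one reweighting of the subgroups attains the limit for every $\gamma$. For periodic and factorial designs we also find the finite-sample minimax risk up to constants. Finally, we give a necessary and sufficient condition for estimating the average mediation effect when the mediator's own effect varies smoothly.

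## 1 Introduction

"How many independent studies can be cut from one experiment?" Fu (2024) gives this question a practical meaning. In each of $K$ groups he estimates the treatment effect $\gamma_k$ on a mediator and the treatment effect $\tau_k$ on an outcome. If the direct effects are uncorrelated with the $\gamma_k$, the slope $\beta$ of $\tau_k$ on $\gamma_k$ determines the indirect effect, even when the mediator is confounded. The same orthogonality underlies work on invalid instruments (Kolesár et al. 2015; Bowden et al. 2015).

The theory takes the groups to be independent draws and lets $K$ grow. When there is only one experiment, Fu proposes to obtain the groups by partitioning the covariates or by varying the dose. But forty-year-olds and forty-one-year-olds are not two replications. Their direct effects are probably similar, and separating them may add nothing.

We retain the orthogonality and replace independence by stationarity, with no restriction on the spectrum or distribution of the direct effect. There are three main findings.

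First, one experiment is worth exactly
$$K_{\rm eff}=\|\gamma\|_B^2/\mathrm{Var}\,\gamma(X)$$
independent studies. Section 3 shows that no sample size, partition or estimator can guarantee more. Section 4 gives an estimator that attains this value without knowing $\gamma$. An effect that is linear in one uniform covariate is worth three studies.

Second, when $K_{\rm eff}$ is infinite, it matters how quickly the studies accumulate. For periodic and factorial designs, Section 5 gives the finite-sample risk as an explicit function of the Fourier amplitudes of $\gamma$. Having to estimate $\gamma$ changes the exponent of the rate.

Third, the mediator's effect may itself vary with the covariates. Section 7 shows that the average mediation effect is then estimable exactly when the Fourier mass is infinite in every region where the treatment moves the mediator.

## 2 Causal Mediation Framework

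### 2.1 Running Example

A campaign mails a reminder to a random half of a sample from a voter file. The mediator is perceived social pressure, and the outcome is an index of participation. Political interest affects both and is not measured. The researcher hopes to use the fact that the mailing raises social pressure more at some ages than at others.

### 2.2 Causal Decomposition

The covariate $X$ lies in a finite product $G$ of copies of $\mathbb R$, $\mathbb Z$, the circle and finite cyclic groups. We write the characters of $G$ as $e^{i\omega\cdot x}$, with frequencies $\omega\in\Omega$. The law $P$ of $X$ has a density with respect to the product of Lebesgue and counting measures. We take $P$ as known, as it is for a voter file or a randomized dose. The inner product and norm of real $L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Treatment $T$ is assigned by a fair coin. Let $\gamma(x)$ and $\tau(x)$ be its conditional average effects on the mediator $M$ and the outcome $Y$. Following Fu, we write
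$$\tau(x)=\beta\gamma(x)+\delta(x),\tag{1}$$
where $\delta$ is the conditional direct effect. The average mediation effect is $\eta=\beta\bar\gamma$, with $\bar\gamma=\mathbb E\gamma(X)$. Since $\bar\gamma$ is an ordinary treatment effect, the difficulty lies in $\beta$. Until Section 7, $\gamma$ is nonconstant.

**Assumption 1 (Stationary Isolation).** The direct effect $\delta$ is a measurable random function on $G$. It has a constant unknown mean $\mu$, variance at most $\sigma^2$ (where $\sigma>0$), and a continuous covariance depending only on $x-x'$. Given $\delta$, the units $(X_i,T_i,M_i,Y_i)$, $i\le n$, are i.i.d., and the law of $(X,T,M)$ does not depend on $\delta$.

**Assumption 2 (Moments).** $\mathbb E[M^4+Y^2\mid X]\le H$.

Expectations include the draw of $\delta$, as in a random-effects meta-analysis. Confounding between mediator and outcome is unrestricted. We call $(X_i,T_i,M_i)_{i\le n}$ the *mediator data*. For any partition chosen from these data, every subgroup direct effect has conditional mean $\mu$, so Fu's isolated mechanism assumption holds. What we give up is independence between subgroups.

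We will use $M^*=2(2T-1)M$ and $Y^*=2(2T-1)Y$. Given $X$ and $\delta$, their means are $\gamma(X)$ and $\tau(X)$. Sample averages are denoted by $\mathbb P_n$.

### 2.3 Subgroup Regression

Call finite partitions $\Pi_n$, with $K_n$ cells, *refining* if $\mathbb E[f\mid\Pi_n]\to f$ in $L^2(P)$ for every $f\in L^2(P)$.

**Proposition 1.** *Take refining partitions into $K_n\to\infty$ equally likely cells, and regress the exact $\tau_k$ on the exact $\gamma_k$. Almost surely, the slope tends to*
$$\beta+\langle\gamma-\bar\gamma,\delta\rangle/\mathrm{Var}\,\gamma(X),$$
*and its heteroskedasticity-robust standard error tends to zero. If $\delta$ is Gaussian and its spectral measure has full support, the coverage of the usual confidence interval tends to zero.*

Proofs are collected in the Supplementary Information (SI). Proposition 1 is an instance of Yule's (1926) nonsense correlation. It does not contradict Fu's results, which assume independent groups. It leaves open whether another procedure could succeed.

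### 2.4 Related Approaches

If $\delta$ is constant, treatment-by-covariate interactions are valid instruments (Small 2012). For random $\delta$, the closest results concern spatial regression on a fixed domain.

Bolin and Wallin (2024) relate the consistency of generalized least squares to the Cameron–Martin space of a given Gaussian error. Datta and Stein (2025) find a smoothness threshold for fields with power-type local behavior, and allow measurement error. Huang (2026) gives a Cameron–Martin criterion in spectral models, shows that least squares is inconsistent there, and obtains minimax rates in the number of resolved modes. The last two papers also allow some dependence between regressor and error.

These criteria compare the regressor with a particular error spectrum. Our results cover all stationary errors with one estimator. They apply to an arbitrary bounded regressor seen only through confounded noise, and they give the exact limiting risk.

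One ingredient is classical. When a *known* signal faces stationary noise of limited power, the worst noise spectrum is proportional to the modulus of the signal's Fourier transform, and the best filter retains only its phases. See Zetterberg (1962) and Kassam and Poor (1985) for such games. We do not claim that calculation. Here the signal must be learned, and the error in learning it is correlated with the outcome.

## 3 Identification within a Single Experiment

Consider representations
$$f(x)=c+\int_\Omega\cos\{\omega\cdot x+\theta(\omega)\}\,\rho(d\omega)\qquad P\text{-a.e.},\tag{2}$$
where $\rho$ is a finite positive measure. Let $\|f\|_B$ be the infimum of $\rho(\Omega)$, with $\|f\|_B=\infty$ if there is no representation. This is the Fourier–Stieltjes norm modulo constants, an unweighted version of the norm of Barron (1993).

Put $\tilde w(\omega)=\mathbb E[w(X)e^{i\omega\cdot X}]$ and $[w]=\sup_\omega|\tilde w(\omega)|$, so that $[w]\le\|w\|$. When $G$ is compact and $P$ is uniform, $\|f\|_B=\sum_{\omega\ne0}|\tilde f(\omega)|$.

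A *contrast* is a function $w\in L^2(P)$ with mean zero. It yields the ratio $\langle w,\tau\rangle/\langle w,\gamma\rangle$, whose error is $\langle w,\delta\rangle/\langle w,\gamma\rangle$. The next lemma controls both parts of that error.

**Lemma 1.** *(1) For $w\in L^2(P)$, $\mathrm{Var}\langle w,\delta\rangle\le\sigma^2[w]^2$.*

*(2) For $f\in L^2(P)$, $\|f\|_B=\sup\{\langle w,f\rangle: w\text{ a contrast},\ [w]\le1\}$. If this is finite, the infimum defining $\|f\|_B$ is attained.*

Part (2) is a form of the Bochner–Eberlein criterion (Rudin 1962, §1.9). The lemma shows that a researcher who knew $\gamma$ and $\tau$ could approach the variance $\sigma^2/\|\gamma\|_B^2$. No method can guarantee less.

**Proposition 2.** *Fix any law of $(X,T,M)$ with $\mathbb E[M^4\mid X]$ bounded and $\|\gamma\|_B<\infty$. There is a family of experiments with this mediator law, indexed by $\beta\in\mathbb R$, with the following properties.*

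*(1) Assumption 1 holds with Gaussian $\delta$, and Assumption 2 holds with $H$ bounded on bounded sets of $\beta$.*

*(2) An infinite sample can be generated, without knowledge of $\beta$, from one draw of $\mathcal N(\beta,\sigma^2/\|\gamma\|_B^2)$.*

*(3) No estimator is consistent at two different values of $\beta$. For every $n$, every $b>0$ and every estimator $\check\beta$,*
$$\sup_{|\beta|\le b}\mathbb E(\check\beta-\beta)^2\ge\Big(\frac{\|\gamma\|_B^2}{\sigma^2}+\frac{\pi^2}{b^2}\Big)^{-1}.$$

**Remark 1.** The failure of consistency does not depend on unbounded effects. For a mediator with values in $[0,1]$, it also occurs with a binary outcome (SI A.3).

## 4 How to Weight the Subgroups?

The limit can be reached by changing the weights given to the subgroup estimates. Choose refining partitions and numbers $L_n\to\infty$ such that $r_n=L_n\sqrt{K_n/n}\to0$. Let $\mathcal W_n$ be the set of contrasts that are constant on cells and satisfy $[w]\le1$ and $\|w\|\le L_n$. Define
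$$\hat w=\arg\max_{w\in\mathcal W_n}\mathbb P_n[wM^*],\qquad D=\mathbb P_n[\hat wM^*],\qquad \hat\beta=\frac{\mathbb P_n[\hat wY^*]}{\max(D,\sqrt{r_n})}.\tag{3}$$
Ties are broken by taking the maximizer of least norm. This is a convex program in $K_n$ variables, in the spirit of minimax linear estimation (Donoho 1994). It seeks the strongest first stage among weights that are not strongly aligned with any single wave.

**Proposition 3.** *Fix the law of $(X,T,M)$ and constants $b,\sigma,H$. With the supremum taken over all experiments satisfying Assumptions 1 and 2 with $|\beta|\le b$,*
$$\limsup_{n\to\infty}\ \sup\ \mathbb E(\hat\beta-\beta)^2\le\frac{\sigma^2}{\|\gamma\|_B^2}.$$
*The right side is zero if $\|\gamma\|_B=\infty$.*

The estimator uses no knowledge of $\gamma$, $b$, $\sigma$ or $H$. Together, Propositions 2 and 3 show that **$\beta$ is consistently estimable throughout the model if and only if $\|\gamma\|_B=\infty$.** Letting $n$, then $H$, then $b$ tend to infinity, the minimax risk is exactly $\sigma^2/\|\gamma\|_B^2$.

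For comparison, take $K$ independent studies with exactly measured effects, in which the $\gamma_k$ have empirical variance $\mathrm{Var}\,\gamma(X)$. Least squares then has variance $\sigma^2/\{K\,\mathrm{Var}\,\gamma(X)\}$. Equating the two risks gives $K=K_{\rm eff}$.

**Remark 2.** The proof shows that $D(\hat\beta-\beta)=\langle\hat w,\delta\rangle+o_p(1)$, with $\hat w$ independent of $\delta$. Hence $\hat\beta\pm\sigma/(D\sqrt\alpha)$ has asymptotic coverage at least $1-\alpha$. For Gaussian $\delta$, the two-sided normal critical value can replace $1/\sqrt\alpha$. Here $\sigma$ serves as a sensitivity parameter.

## 5 Estimation in Finite Samples

In this section $G$ is compact and $P$ is uniform. This covers periodic covariates and factorial arrangements of subgroups. The functions $\phi_\omega(x)=\cos(\omega\cdot x)+\sin(\omega\cdot x)$ form an orthonormal basis. Let $a_\omega=|\tilde\gamma(\omega)|$, for $\omega\neq0$, be the amplitudes of $\gamma$. Define
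$$S_n(\Lambda)=\sum_{\omega\in\Lambda}a_\omega\min(1,\sqrt n\,a_\omega),\qquad S_n=S_n(\Omega\setminus\{0\}).$$
This is the Fourier mass after discounting frequencies below the sampling noise. It increases to $\|\gamma\|_B$.

Take a set $\Lambda=-\Lambda$ of at most $n$ nonzero frequencies, with $n\ge2$. From the first $n_1=\lfloor n/2\rfloor$ units, compute
$$z_\omega=\frac1{\sqrt{n_1}}\sum_{i\le n_1}M_i^*\phi_\omega(X_i),\qquad \hat w=\sum_{\omega\in\Lambda}\tanh(z_\omega)\,\phi_\omega .$$
Then use $\hat w$ as a split-sample instrument (Angrist and Krueger 1995). Let $\hat\beta_\Lambda$ be the ratio of the averages of $\hat wY^*$ and $\hat wM^*$ over the remaining units, clipped to $[-1,1]$. Set it to zero if the denominator is not positive.

Let $\mathcal M$ be the class of experiments satisfying Assumptions 1 and 2 with $\sigma=1$ and $|\beta|\le1$, in which $\gamma$ has a given mean $\bar\gamma$ and given amplitudes $(a_\omega)$.

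**Proposition 4.** *(1) With $C$ depending only on $H$,*
$$\sup_{\mathcal M}\mathbb E(\hat\beta_\Lambda-\beta)^2\le\frac{C}{\{1+S_n(\Lambda)\}^2}.$$

*(2) Let $s_\omega$ be independent fair signs. Suppose $\bar\gamma+\sum_{\omega\neq0}s_\omega a_\omega\phi_\omega$ has essential supremum norm at most $\Gamma$ with probability at least $7/8$, where $\Gamma\ge1$ and $H\ge8\Gamma^4+26$. Then*
$$\inf_{\check\beta}\sup_{\mathcal M}\mathbb E(\check\beta-\beta)^2\ge\frac1{256\max(S_n,\Gamma)^2}.$$

The hypothesis in (2) says that a typical function with these amplitudes is bounded. The two bounds then agree up to constants whenever $\Lambda$ carries a fixed fraction of $S_n$. In particular, they agree for every factorial design with at most $n$ cells, where $\Lambda$ can contain all nonzero frequencies.

The estimator does not use the amplitudes, while the lower bound applies even to procedures that know them all. The number of cells may also be as large as the sample size. For comparison, Fu's least squares theorem needs $K^2/n\to0$ in a balanced design.

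## 6 Illustration

### 6.1 Linear Moderation

Let $X$ be uniform on $[-1,1]^d$ and $\gamma(x)=\bar\gamma+\sum_jc_jx_j$. For $|u|\le1$,
$$u=\frac8{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi u}{2},$$
and the absolute coefficients sum to one. Thus $\|\gamma\|_B\le\sum|c_j|$. Equality holds because, by (2), $\|\gamma\|_B$ is at least half the essential range of $\gamma$. Therefore
$$K_{\rm eff}=3\Big(\sum_j|c_j|\Big)^2\Big/\sum_jc_j^2\le3d.$$
More moderators can help, but finer partitions of the same moderators cannot pass this bound.

In the running example, suppose age is uniform and the effect on social pressure rises linearly from $0.1$ to $0.3$. If $\sigma=0.02$, the limiting minimax root mean squared error for $\beta$ is $0.2$. With age rescaled to $[-1,1]$, a least favorable covariance is the simple function $\sigma^2(1-|x-x'|)$.

### 6.2 Trees

Suppose $X$ has a positive bounded density on $[0,1]^d$ and $\gamma$ is a nonconstant decision tree. Functions of the form (2) are continuous, so $\|\gamma\|_B=\infty$ and (3) is consistent. Convergence is necessarily slow.

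**Proposition 5.** *Suppose each leaf restricts at most $q$ coordinates. Fix $b$ and $\sigma$, and let $H$ be sufficiently large. There is $c>0$ such that, for all $n\ge2$, the minimax risk over $|\beta|\le b$ is at least $c(\log n)^{-2q}$, even if $\gamma$ is known.*

### 6.3 Rough Moderation

On the $d$-dimensional torus, suppose $a_\omega\asymp|\omega|^{-\nu-d/2}$ with smoothness $\nu>0$. The random series in Proposition 4 is almost surely bounded, by Khintchine's inequality and Kolmogorov's continuity criterion.

Take $\Lambda$ to be the nonzero frequencies in the largest centered cube allowed. Splitting the sum at $|\omega|=n^{1/(d+2\nu)}$ gives $S_n(\Lambda)\asymp S_n$. For sufficiently large $H$, the minimax risk is therefore of order
$$S_n^{-2}\asymp\begin{cases}n^{-(d-2\nu)/(d+2\nu)},&\nu<d/2,\\ (\log n)^{-2},&\nu=d/2,\\ 1,&\nu>d/2.\end{cases}$$

If $\gamma$ were known, one could take $w=\sum_\Lambda\mathrm{sign}\langle\gamma,\phi_\omega\rangle\,\phi_\omega$ and use $\mathbb P_n[wY^*]/\langle w,\gamma\rangle$. Its risk is $O\{(\sum_\Lambda a_\omega)^{-2}\}$, which is $O(n^{-(d-2\nu)/d})$ for $\nu<d/2$. Thus first-stage error changes the optimal exponent.

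## 7 Discussion and Extension

**Departures from isolation.** Suppose the direct effect has a trend $\mathbb E\delta(x)=\psi(x)$, which may be strongly correlated with $\gamma$. By Lemma 1, $|\langle w,\psi\rangle|\le\|\psi\|_B$ for $w\in\mathcal W_n$. The proof of Proposition 3 then goes through with $\sigma^2+\|\psi\|_B^2$ in place of $\sigma^2$. Whenever $\beta$ is consistently estimable, it remains so under every trend of finite Fourier mass.

**A varying mediator effect.** Fu allows the slope to vary across groups if it is independent of $\gamma_k$, and otherwise suggests a polynomial in $\gamma_k$. We allow any smooth dependence on the covariates. Let $G=\mathbb R^d$ and $X\in[0,1)^d$, and put
$$\tau(x)=\beta(x)\gamma(x)+\delta(x),\qquad\eta=\mathbb E[\beta(X)\gamma(X)].$$
Here $\beta(\cdot)$ is $d$ times continuously differentiable on $\mathbb R^d$, and $|\beta|\le b$ for a known $b>0$. Write $\|\gamma\|_{B(Q)}$ for the norm computed under $P(\cdot\mid Q)$.

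**Proposition 6.** *Fix the law of $(X,T,M)$. Under Assumptions 1 and 2, $\eta$ is consistently estimable for all such $\beta(\cdot)$ and $\delta$ if and only if*
$$\|\gamma\|_{B(Q)}=\infty\quad\text{for every open cube }Q\text{ with }P(Q\cap\{\gamma\ne0\})>0.\tag{4}$$
*One estimator is consistent for every $\gamma$ satisfying (4).*

The estimator applies a version of (3) locally. At each point it uses the smallest cube whose first stage is still strong. Condition (4) is demanding. It holds for a function of one uniform covariate with a dense set of jumps. It fails as soon as $\gamma$ is smooth and nonzero on an open set of positive probability.

## 8 Conclusion

Subgroups can stand in for independent studies up to a number determined by the Fourier mass of the treatment effect on the mediator. For linear moderation that number is small, and for trees it grows at most polylogarithmically with the sample. In such cases, new sites or new moderators can improve precision after additional respondents have ceased to help.

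Our results have limits. They take the covariate distribution as known, and stationarity depends on how the covariates are coded. The exact constant is proved for real-valued outcomes, and the matching finite-sample bounds are for uniform compact designs. The lower bounds are worst-case statements, so knowledge that the direct effect is smooth can improve on them. Finite-sample bounds for general designs, and optimal intervals that do not require $\sigma$, remain open.

# Supplementary Information

## A Proofs

### A.1 Proof of Lemma 1

By Bochner's theorem, the covariance of $\delta$ is $\int e^{i\omega\cdot(x-x')}F(d\omega)$ for a positive measure $F$ of mass at most $\sigma^2$. Fubini's theorem gives $\mathrm{Var}\langle w,\delta\rangle=\int|\tilde w|^2\,dF$, which proves (1).

Let $N$ be the supremum in part (2). If $f$ has representation (2) and $w$ is a contrast, then
$$\langle w,f\rangle=\mathrm{Re}\int\tilde w\,e^{i\theta}\,d\rho .\tag{A1}$$
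Hence $N\le\|f\|_B$.

Conversely, suppose $N<\infty$. By the Riemann–Lebesgue lemma, the transforms of contrasts form a real subspace of $C_0(\Omega;\mathbb C)$. On it, $\tilde w\mapsto\langle w,f\rangle$ is a well-defined real-linear functional of norm at most $N$. By the Hahn–Banach and Riesz theorems, it has the form (A1) for a complex measure $e^{i\theta}\rho$ with $\rho(\Omega)\le N$.

Thus $f-\int\cos(\omega\cdot x+\theta)\,d\rho$ is orthogonal to every contrast, so it is constant. This is a representation of mass at most $N$. ∎

### A.2 Proof of Proposition 1

Almost surely $\tau\in L^2(P)$. The cell averages $\gamma_n$ and $\tau_n$ converge in $L^2(P)$ to $\gamma$ and $\tau$, which gives the limit of the slope.

The mean squared residual is at most $\|\tau\|^2$, and $\gamma$ is bounded by Assumption 2. The squared robust standard error is therefore at most
$$\frac{4\|\gamma\|_\infty^2\|\tau\|^2}{K_n\{\mathrm{Var}\,\gamma_n(X)\}^2}\longrightarrow0.$$

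The transform of $\gamma-\bar\gamma$ is continuous and not identically zero. If $F$ has full support, $\langle\gamma-\bar\gamma,\delta\rangle$ has positive variance. In the Gaussian case it is almost surely nonzero, so the interval shrinks to a point other than $\beta$. ∎

### A.3 Proof of Proposition 2

**Potential outcomes.** Given the mediator, $\beta$ and $\delta$, define $\tau$ by (1) and put
$$Y(t,m)=\beta\{m-M(t)\}+t\tau(X)+\varepsilon,\tag{A2}$$
with independent $\varepsilon\sim\mathcal N(0,1)$. The unit's latent type $(M(0),M(1))$ acts as the confounder.

There is no treatment–mediator interaction. The conditional indirect effect is $\beta\gamma$, and the conditional direct effect is $\tau-\beta\gamma=\delta$. The observed outcome is $Y=T\tau(X)+\varepsilon$. If $M(t)=t\gamma(X)+U$, this is the usual confounded model $Y=\beta M+\delta(X)T-\beta U+\varepsilon$. The construction also works with $\beta(X)$ in place of $\beta$.

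**Direct effects.** Let $f$ be given on all of $G$ by the right side of (2), with $N=\rho(\Omega)>0$. Draw $\omega$ from $\rho/N$ and set
$$u(x)=\cos\{\omega\cdot x+\theta(\omega)\},\qquad v(x)=\sin\{\omega\cdot x+\theta(\omega)\}.$$
Then $\mathbb Eu(x)=(f(x)-c)/N$. With independent fair signs $s_1,s_2$, let $\xi_0=\sigma\{s_1(u-\mathbb Eu)+s_2v\}$. This field is centered and bounded by $3\sigma$. It has the continuous covariance
$$\sigma^2\,\mathbb E\cos\{\omega\cdot(x-x')\}-\frac{\sigma^2}{N^2}\{f(x)-c\}\{f(x')-c\}.$$
Let $\xi$ be a measurable centered Gaussian field with this covariance, and let $Z\sim\mathcal N(0,\sigma^2/N^2)$ be independent of it. Then
$$\delta=-\beta c+Z(f-c)+\xi$$
is stationary and Gaussian with variance $\sigma^2$. The total effect is
$$\tau=(\beta+Z)(f-c)+\beta(\gamma-f)+\xi,\tag{A3}$$
and $\mathbb E[Y^2\mid X]\le1+\sigma^2+\beta^2\{\gamma(X)-c\}^2$.

**Information bound.** Reveal $\beta+Z$ and $\xi$ in addition to the data. The law of the mediator data and $\xi$ does not involve $\beta$. What remains is $\beta+Z$ and the observations $\beta T_i(\gamma-f)(X_i)+\varepsilon_i$. Their Fisher information is $I=N^2/\sigma^2+n\|\gamma-f\|^2/2$.

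The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by $1/(I+I_0)$, where $I_0$ is the Fisher information of the prior. The prior density $b^{-1}\cos^2(\pi\beta/2b)$ on $[-b,b]$ has $I_0=\pi^2/b^2$. Hence
$$\sup_{|\beta|\le b}\mathbb E(\check\beta-\beta)^2\ge\Big(\frac{N^2}{\sigma^2}+\frac n2\|\gamma-f\|^2+\frac{\pi^2}{b^2}\Big)^{-1}.\tag{A4}$$

**Conclusion.** Take $f=\gamma$ and $N=\|\gamma\|_B$, as Lemma 1 permits. This gives (1) and the risk bound. By (A3), the infinite sample depends on $\beta$ only through $\beta+Z$, which is (2). Its laws for different $\beta$ are therefore mutually absolutely continuous. No sequence of estimators can converge in probability to different constants under two such laws. ∎

For Remark 1, use $\xi_0$ in place of $\xi$, and let $Z$ be centered uniform with the same variance. Replace (A2) by
$$Y(t,m)=\mathbf 1\{V\le\tfrac12+\beta(m-M(t))+t\tau(X)\},$$
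with $V$ independent and uniform on $[0,1]$. After reducing $\sigma$ and $|\beta|$, the threshold lies in $[0,1]$, so the conditional effects are as before. The data still depend on $\beta$ only through $\beta+Z$. For nearby values of $\beta$ their laws are not mutually singular, which rules out consistency at both.

### A.4 Proof of Proposition 3

Let $R$ be the supremum of
$$|\mathbb P_n[wM^*]-\langle w,\gamma\rangle|+|\mathbb P_n[wY^*]-\langle w,\tau\rangle|$$
over all cell-constant $w$ with $\|w\|\le L_n$. Write $\mathbf 1_k$ and $p_k$ for the indicator and probability of a non-null cell. By Cauchy–Schwarz, the square of the first term is at most
$$L_n^2\sum_k\big(\mathbb P_n[\mathbf 1_kM^*]-\langle\mathbf 1_k,\gamma\rangle\big)^2/p_k .$$
Each summand has expectation at most $C/n$. The same argument applies to $Y^*$, by conditioning on $\delta$ and then averaging. Thus
$$\mathbb ER^2\le Cr_n^2.\tag{A5}$$

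Fix $0<a<a'<\|\gamma\|_B$. By Lemma 1 there is a contrast $w$ with $[w]\le1$ and $\langle w,\gamma\rangle>a'$. Let $w_n=\mathbb E[w\mid\Pi_n]$. Since $[w_n]\le1+\|w_n-w\|$, the function $w_n/(1+\|w_n-w\|)$ eventually lies in $\mathcal W_n$ and has inner product with $\gamma$ above $a'$. Hence, for large $n$,
$$D\ge a'-R,\qquad \mathbb P(D<a)=O(r_n^2).\tag{A6}$$

Put $\bar D=\max(D,\sqrt{r_n})$, and note that $D\ge0$. By (1),
$$\hat\beta-\beta=\frac{\langle\hat w,\delta\rangle}{\bar D}+\frac e{\bar D}+\beta\,\frac{D-\bar D}{\bar D},\qquad|e|\le(1+b)R .$$
The second term has mean square $O(r_n)$. The third has mean square at most $b^2\,\mathbb P(D<\sqrt{r_n})\to0$.

The pair $(\hat w,\bar D)$ is a function of the mediator data, so it is independent of $\delta$. By Lemma 1, the first term has mean square at most
$$\sigma^2\,\mathbb E\bar D^{-2}\le\sigma^2\{a^{-2}+\mathbb P(D<a)/r_n\}=\sigma^2a^{-2}+O(r_n).$$
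All bounds are uniform over the stated class. Let $a\uparrow\|\gamma\|_B$. ∎

### A.5 Proof of Proposition 4

We use $|\phi_\omega|\le\sqrt2$ and the identities
$$\langle w,\phi_\omega\rangle^2+\langle w,\phi_{-\omega}\rangle^2=2|\tilde w(\omega)|^2,\tag{A7}$$
$$\phi_\omega(x)\phi_\omega(x')+\phi_{-\omega}(x)\phi_{-\omega}(x')=2\cos\{\omega\cdot(x-x')\}.\tag{A8}$$

**Part (1).** Constants depend only on $H$. Put $g_\omega=\langle\gamma,\phi_\omega\rangle$ and
$$\Phi=\langle\hat w,\gamma\rangle=\sum_{\Lambda}g_\omega\tanh z_\omega .$$
We have $\sum g_\omega^2\le C$, and hence $\sum_\Lambda|g_\omega|\le C\sqrt n$.

*Mean of $\Phi$.* Write $z_\omega=\sqrt{n_1}\,g_\omega+e_\omega$. The variable $e_\omega$ is a normalized sum of centered i.i.d. terms with bounded third absolute moments. Since $\tanh$ is odd and has a bounded third derivative, Lindeberg's replacement by Gaussian terms gives $|\mathbb E\tanh e_\omega|\le C/\sqrt n$.

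By Chebyshev's inequality, $|e_\omega|\le C$ with probability at least $1/2$. The function $\tanh$ is increasing, and its derivative is bounded below on compact sets. Therefore
$$g_\omega\,\mathbb E[\tanh z_\omega-\tanh e_\omega]\ge c\,|g_\omega|\min(1,\sqrt n\,|g_\omega|).$$
By (A7), $\max(|g_\omega|,|g_{-\omega}|)\ge a_\omega$. Summing over the symmetric set $\Lambda$ gives $\mathbb E\Phi\ge cS_n(\Lambda)-C$.

*Variance of $\Phi$.* Let $z_\omega^{(i)}$ and $\Phi^{(i)}$ be obtained by dropping the $i$th summand from each $z_\omega$. By Taylor's theorem,
$$\Phi-\Phi^{(i)}=\frac{M_i^*}{\sqrt{n_1}}\sum_\Lambda g_\omega\tanh'(z_\omega^{(i)})\,\phi_\omega(X_i)+e^{(i)},\qquad|e^{(i)}|\le\frac{M_i^{*2}}{n_1}\sum_\Lambda|g_\omega| .$$
Condition on the other units. Orthonormality and Assumption 2 bound the mean square of the first term by $C/n$. The fourth moment of $M$ gives the same bound for $e^{(i)}$. Since $\Phi^{(i)}$ does not involve unit $i$, the Efron–Stein inequality yields
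$$\mathrm{Var}\,\Phi\le\sum_{i\le n_1}\mathbb E(\Phi-\Phi^{(i)})^2\le C.$$

*The ratio.* The function $\hat w$ is a contrast with $\|\hat w\|^2\le n$, and $[\hat w]\le1$ by (A7). It is independent of $\delta$ and the remaining units jointly.

Let $D$ and $W$ be the averages of $\hat wM^*$ and $\hat w(Y^*-\beta M^*)$ over those units. Given $\hat w$ and $\delta$, their means are $\Phi$ and $\langle\hat w,\delta\rangle$. Their expected conditional variances are at most $C\,\mathbb E\|\hat w\|^2/n\le C$. With Lemma 1, this gives
$$\mathbb ED\ge cS_n(\Lambda)-C,\qquad\mathrm{Var}\,D\le C,\qquad\mathbb EW^2\le C .$$
Before clipping, the error is $W/D$. If $S=S_n(\Lambda)$ exceeds a large constant, Chebyshev's inequality gives
$$\mathbb E(\hat\beta_\Lambda-\beta)^2\le\frac{4\,\mathbb EW^2}{c^2S^2}+4\,\mathbb P(D<cS/2)\le\frac C{S^2}.$$
Otherwise the trivial bound $4$ suffices.

**Part (2).** Set
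$$h_\omega=a_\omega\min(1,\sqrt n\,a_\omega),\qquad v_\omega=\frac{h_\omega}{2S_n},\qquad\Delta=\frac1{4\max(S_n,\Gamma)}.$$
Let $s,s'$ be independent sequences of fair signs, and let $\zeta$ be an independent sequence of standard normal variables. Define
$$\gamma_s=\bar\gamma+\sum_{\omega\ne0}s_\omega a_\omega\phi_\omega,\qquad\delta_0=\sum_{\omega\ne0}\sqrt{v_\omega}\,\zeta_\omega\phi_\omega .$$
By (A7), $\gamma_s$ has amplitudes $a_\omega$. Take $M(t)=t\gamma_s(X)+U$ with independent $U\sim\mathcal N(0,1)$, and use the outcomes (A2). Compare
$$\mathcal H_1:\ \beta=\Delta,\ \ \delta=\delta_0;\qquad\qquad\mathcal H_0:\ \beta=0,\ \ \delta=\Delta\gamma_{s'}+\delta_0 .$$

By (A8), both direct effects are stationary. The boundedness hypothesis implies $\bar\gamma^2+\sum a_\omega^2\le\Gamma^2$, so their variances are at most $1/16+1/2$. If $\|\gamma_s\|_\infty\le\Gamma$, then $\mathbb E[M^4\mid X]\le8\Gamma^4+24$ and $\mathbb E[Y^2\mid X]\le2$. For every such $s$, both experiments belong to $\mathcal M$.

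Now average over $s$, and let $\mathcal D$ denote the mediator data. The law of $(\mathcal D,\tau)$ under $\mathcal H_0$ is the product of its marginals under $\mathcal H_1$. Outcomes are generated from $(\mathcal D,\tau)$ by the same rule in both cases. The Kullback–Leibler divergence of the data law under $\mathcal H_1$ from that under $\mathcal H_0$ is therefore at most the mutual information $I(\tau;\mathcal D)$ under $\mathcal H_1$. We bound it one coordinate at a time, in the manner of strong data-processing inequalities (Polyanskiy and Wu 2017).

Enumerate the frequencies with $a_\omega>0$ by $j$, and let $\tau_j=\Delta a_js_j+\sqrt{v_j}\,\zeta_j$. By the chain rule,
$$I(\tau;\mathcal D)=\sum_jI(\tau_j;\mathcal D\mid\tau_{<j})\le\sum_jI(\tau_j;\mathcal D,s_{-j},\zeta_{<j})=\sum_jI(\tau_j;\mathcal D,s_{-j}).$$

Put $m_1=\mathbb E[s_j\mid\tau_j]$ and $m_2=\mathbb E[s_j\mid\mathcal D,s_{-j}]$. Given $s_j$, the variables $\tau_j$ and $(\mathcal D,s_{-j})$ are independent. Their joint density relative to the product of their marginals is thus
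$$\tfrac12\sum_{\pm}(1\pm m_1)(1\pm m_2)=1+m_1m_2 .$$
Bounding the divergence by the $\chi^2$ divergence gives $I(\tau_j;\mathcal D,s_{-j})\le\mathbb Em_1^2\,\mathbb Em_2^2$.

Suppose a fair sign $s_j$ is observed as $us_j+\zeta'$, with $\zeta'$ standard normal. Its posterior mean $m$ satisfies
$$\mathbb Em^2=\mathbb E[s_jm]=\mathbb E\tanh(u^2+u\zeta')\le u^2,$$
because $\tanh$ is odd and 1-Lipschitz. Hence $\mathbb Em_1^2\le\Delta^2a_j^2/v_j$.

Given $s_{-j}$ and all $(X_i,T_i)$, the mediator data reduce to such an observation with $u^2=a_j^2\sum_iT_i\phi_j(X_i)^2$. Hence $\mathbb Em_2^2\le\min(1,na_j^2)$. Consequently
$$I(\tau;\mathcal D)\le\Delta^2\sum_jh_j^2/v_j=2\Delta^2S_n^2\le1/8 .$$

By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4$. Removing the signs with $\|\gamma_s\|_\infty>\Gamma$ costs at most $1/8$ under each hypothesis. So every estimator has $\mathbb P(|\check\beta-\beta|\ge\Delta/2)\ge1/4$ for some experiment in $\mathcal M$. Its risk there is at least $\Delta^2/16$. ∎

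### A.6 Proof of Proposition 5

Each leaf indicator is a product of at most $q$ indicators of subintervals of $[0,1]$. Convolve each factor with the uniform density on $[-1/n,1/n]$. The result has a Fourier transform bounded by $\min(1,2/|\omega|)\min(1,n/|\omega|)$, whose integral is $O(\log n)$.

Multiplying the factors and summing over leaves gives a function $f$ of the form (2), with constant term zero and mass $N=O\{(\log n)^q\}$. It is uniformly bounded and differs from $\gamma$ on a set of probability $O(1/n)$. Thus $n\|\gamma-f\|^2=O(1)$.

Since the constant term is zero, the experiments of A.3 satisfy Assumption 2 with $H$ independent of $n$. Now apply (A4). ∎

### A.7 Proof of Proposition 6

**Necessity.** Suppose (4) fails on $Q$. The signed measure $\gamma\,dP$ is nonzero on $Q$, so some $h\in C_c^\infty(Q)$ has $\langle h,\gamma\rangle\ne0$.

The function $h$ is the Fourier transform of a finite measure, and $\gamma$ agrees with such a transform $P$-a.e. on $Q$. Hence $f=h\gamma$ has a representation (2) with $c=0$ and finite positive mass.

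For small $|\lambda|$, take $\beta(x)=\lambda h(x)$ and $\delta=Zf+\xi$, with $Z$, $\xi$ and the outcomes as in A.3. Then $\tau=(\lambda+Z)f+\xi$. The laws of the infinite sample are mutually absolutely continuous, while $\eta=\lambda\langle h,\gamma\rangle$ varies with $\lambda$. No estimator is consistent.

**The estimator.** Let $\Pi_n$ consist of the dyadic cubes of side $2^{-J_n}$. Choose $J_n,L_n\to\infty$ so that $r_n\to0$ and $L_n2^{-J_n}\to0$.

For a dyadic cube $Q$ of level at most $J_n$, let $\mathcal W_n(Q)$ consist of the cell-constant functions supported on $Q$ with $[w]\le1$ and $\|w\|\le L_n$. They need not have mean zero. Let $\hat w_Q$ be the least-norm maximizer of $\mathbb P_n[wM^*]$ over this set, and let $D_Q$ be the maximum.

Write $Q_\ell(x)$ for the cube of level $\ell$ containing $x$. Let $\hat\ell(x)$ be the largest $\ell\in\{1,\dots,J_n\}$ with $D_{Q_\ell(x)}\ge\ell$. With $Q=Q_{\hat\ell(x)}(x)$, define $\hat\beta(x)$ as $\mathbb P_n[\hat w_QY^*]/D_Q$, clipped to $[-b,b]$. If no level qualifies, set $\hat\ell(x)=0$ and $\hat\beta(x)=0$. Finally, put $\hat\eta=\mathbb P_n[\hat\beta(X)M^*]$.

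**The selected cubes shrink.** By (4), for $P$-almost every $x$ with $\gamma(x)\ne0$, every $Q_\ell(x)$ has positive probability and infinite norm. Fix such an $x$.

If $w$ is a contrast for $P(\cdot\mid Q)$, then $w\mathbf 1_Q/P(Q)$ has, under $P$, the same transform and the same inner product with $\gamma$. The argument for (A6) therefore gives $D_{Q_\ell(x)}\to\infty$ in probability for each fixed $\ell$. Hence $\hat\ell(x)\to\infty$ in probability.

**The local bias is small.** Let $Q\ni x$ be a dyadic cube of side $r$, and put $h=\beta(\cdot)-\beta(x)$. Take $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $[-1,1]^d$.

The function $y\mapsto\chi(y)h(x+ry)$ and its derivatives up to order $d$ are $O(r)$. By Cauchy–Schwarz and Plancherel, its Fourier transform has $L^1$ norm $O(r)$. Translation and dilation preserve this norm. Thus $h$ agrees on $Q$ with the Fourier transform of a measure of total variation at most $Cr$.

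For $w\in\mathcal W_n(Q)$, it follows that $[hw]\le Cr$. Let $h_n=\mathbb E[h\mid\Pi_n]$. Then $|h_n|\le Cr$ on $Q$, and
$$\|(h-h_n)w\|\le\kappa_n:=CL_n2^{-J_n}\to0 .$$
So both $\pm h_nw/(Cr+\kappa_n)$ belong to $\mathcal W_n(Q)$. By the maximality of $D_Q$, with $R$ as in (A5),
$$|\langle w,h\gamma\rangle|\le(Cr+\kappa_n)(D_Q+R)+\kappa_n\|\gamma\|.\tag{A9}$$

**Sufficiency.** For the selected cube $Q$,
$$\mathbb P_n[\hat w_QY^*]-\beta(x)D_Q=\langle\hat w_Q,h\gamma\rangle+\langle\hat w_Q,\delta\rangle+e,\qquad|e|\le(1+b)R .$$
Both the cube and its weights depend only on the mediator data. By Lemma 1, $\langle\hat w_Q,\delta\rangle$ has mean square at most $\mu^2+\sigma^2$.

Divide by $D_Q\ge\hat\ell(x)$ and apply (A9) with $r=2^{-\hat\ell(x)}$. This gives $\hat\beta(x)\to\beta(x)$ in probability. By bounded convergence, $\mathbb E\int|\hat\beta-\beta|\,|\gamma|\,dP\to0$.

Finally, $\hat\beta(\cdot)$ is cell-constant and bounded by $b$, so $|\hat\eta-\langle\hat\beta,\gamma\rangle|\le bR/L_n$. Therefore $\hat\eta\to\eta$ in probability. ∎
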